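# One influencer or all: optimal incentives in a stochastic vaccination game with log-concave side-effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A government can pay celebrities to get vaccinated, so that the public follows them and a disease dies out. In the three-layered game of Singh and Kavitha, the vaccine supply fixes how many of the $M$ influencers must vaccinate, and this threshold fixes the cost of incentives. Those authors showed that an extreme threshold, one or $M$, is cheapest when the tolerated failure probability $\delta$ is sufficiently small.

We work in the same game, with the same equilibrium selection. We prove that an extreme threshold is cheapest for every $\delta\in(0,1)$, provided the side-effect data are deterministic or have a log-concave density. Some such assumption is necessary. Over the distributions allowed in the original model, the better extreme loses a worst-case factor of $(1+o(1))M/\log M$, for each fixed $\delta$ as $M\to\infty$. We also find all thresholds attainable under any cap on the vaccinated fraction of a sufficiently sensitive public. This gives the exact trade-off between vaccines and incentives. For deterministic or log-concave data, it also gives a necessary and sufficient condition for attaining the least incentive cost, when that cost is positive.

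## 1 Introduction

Eradicating an infectious disease requires a large vaccinated fraction, and voluntary decisions rarely produce one. As coverage grows, infection becomes unlikely, and small side-effects are enough to deter the remaining individuals. Authors in [2] make this precise in a game-theoretic model. Authors in [3] reach a similar conclusion for evolutionary stable responses.

Singh and Kavitha [1] add two layers above such a public. A leader controls the vaccine supply and pays $M$ influencers, whose vaccination changes the costs perceived by the public. Each supply strategy determines a threshold: the disease is eradicated once that many influencers vaccinate. The leader wants this to happen with probability at least $1-\delta$, using few vaccines and little money.

The main result of [1], Theorem 6, treats these two objectives separately. It constructs one policy whose vaccinated fraction is nearly minimal. It also decides when an *incentive-optimal* policy exists, where that term is defined to mean a policy with threshold $M$. The definition rests on comparisons for sufficiently small $\delta$ [1, Theorems 4 and 5]. For other $\delta$, the claim that threshold one or $M$ is cheapest rests on numerical examples.

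We know of no later work that settles this claim. Authors in [4] and [5] study other Stackelberg models of influence and epidemic control. Authors in [6] study Pareto-optimal vaccination without strategic agents. The influencers' game is related to threshold participation games [7, 8], but here a common random cost precedes play and thresholds are compared at equal success probability.

We obtain three improvements.

First, we prove the one-or-all claim for every $\delta$ when the side-effect data are deterministic or log-concave. The proof is an interpolation inequality for the mean number of vaccinated influencers. One step uses the classical single-crossing property of log-concave densities [9], which also underlies the dispersive comparisons in [10, 11].

Second, we show that the claim is false under the distributional assumption of [1] alone. For fixed $\delta$, the worst-case loss from using only the extreme thresholds is asymptotic to $M/\log M$.

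Third, we solve the leader's problem under an arbitrary cap on the vaccinated fraction, assuming, as in [1], that the public is sufficiently sensitive. The two parts of [1, Theorem 6] correspond to the tightest and the loosest cap. Even at the tightest cap, the policy constructed in [1] can cost order $M$ times as much as the optimum.

Section 2 recalls the model. Sections 3, 4 and 5 treat the public, the influencers and the leader, and Section 6 gives examples. The longer proofs are in the appendices.

## 2 Problem statement

We take the model and its equilibrium outcomes from [1]. Throughout, $M\ge3$ and $\delta\in(0,1)$.

**Public.** The infection, recovery and birth rates are $\lambda,r,b>0$. We assume $\rho:=\lambda/(r+b)>1$ and put $\theta:=1-1/\rho$. When a fraction $\psi$ is vaccinated, vaccines are supplied at rate $\nu_b+\nu_e\psi$, with $\nu_b>0$ and $\nu_e\ge0$. The strategy $\nu=(\nu_b,\nu_e)$ is *admissible* if $\nu_e>b\rho-\nu_b/\theta$. Only admissible strategies lead to eradication. The vaccinated fraction $\psi_e(\nu)$ at eradication is the root in $(0,1)$ of
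$$(1-\psi)(\nu_b+\nu_e\psi)=b\psi. \tag{1}$$

The public has positive cost parameters $c_{v_1},c_{v_2},\bar c_{v_2},c_i$. It also has a non-decreasing insecurity cost $c_f(z)$, with $c_f(0)=0$, where $z$ counts vaccinated influencers. Define
$$H(z):=c_{v_1}+\Big(1-\frac zM\Big)\bar c_{v_2}-c_f(z),$$
$$h_v(z,\psi):=c_{v_1}+\Big(1-\frac zM\Big)\min\Big\{\bar c_{v_2},\frac{c_{v_2}}{\psi}\Big\}-c_f(z).$$
Both are strictly decreasing in $z$. The sensitivity assumption of [1] is the following.

**A.1** $\ c_{v_1}<c_f(M)$.

Under A.1 and for admissible $\nu$, [1, Theorem 1] shows that complete eradication occurs exactly when the number of vaccinated influencers reaches the *threshold*
$$\bar z(\nu):=\min\Big\{z:\ H(z)\le\frac{c_i\lambda\theta}{\lambda\theta+\nu_b},\ \ h_v(z,\psi_e(\nu))<0\Big\}\in\{1,\dots,M\}. \tag{2}$$

**Influencers.** The influencers have vaccination cost $C_v>0$, infection cost $C_i>0$, and $T\ge3$ days to decide. They start with an estimate $c\ge0$ of the side-effect cost and observe i.i.d. non-negative daily data $\xi_2,\xi_3,\dots$ with finite mean. On day $T-1$, their expected side-effect cost is
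$$\Gamma=\frac1T\Big(c+E[\xi]+\sum_{t=2}^{T-1}\xi_t\Big).$$
We consider two assumptions on the data. The first is the one used in [1].

**A.2** The law of $\xi$ has a density component supported on all of $[0,\infty)$, and any remaining mass is at zero.

**B** The law of $\xi$ has a log-concave density, or $\xi$ is constant (*perfect information*).

Assumption B covers uniform and exponential laws, gamma laws of shape at least one, and normal laws conditioned to be positive. It does not cover a density mixed with an atom at zero.

Let $g\ge0$ be the payment for vaccinating, and set
$$X:=\frac{C_v+\Gamma}{C_i},\qquad \tau:=1+\frac g{C_i}.$$
Under either assumption, the support of $X$ is an interval or a point, and $X$ has no atom except possibly at the left end of its support. If $\xi$ has a log-concave density, so does $X$, because convolution preserves log-concavity [12].

The outcome selected in [1, Theorem 2 and Corollary 1] is the wait-and-watch equilibrium. With threshold $k$, nobody vaccinates before day $T-1$. On that day each influencer vaccinates independently with probability $p_k(\tau-X)$. Here $p_M(y)=\mathbf 1_{\{y>0\}}$. For $k<M$, we have $p_k(y)=0$ for $y\le0$, $p_k(y)=1$ for $y\ge1$, and
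$$P\big(\mathrm{Bin}(M-1,p_k(y))\ge k\big)=y\qquad\text{for }0<y<1. \tag{3}$$
The corresponding eradication probability is
$$s_k(y):=P\big(\mathrm{Bin}(M,p_k(y))\ge k\big).$$

**Leader.** The least expected payment with threshold $k$ is
$$U_k^*:=\inf\big\{Mg\,E[p_k(\tau-X)]:\ g\ge0,\ E[s_k(\tau-X)]\ge1-\delta\big\}.$$
Put $U^*:=\min_kU_k^*$. Given a cap $\bar\psi\in(\theta,1)$ on the vaccinated fraction, the joint problem has value
$$V(\bar\psi):=\min\big\{U^*_{\bar z(\nu)}:\ \nu\text{ admissible},\ \psi_e(\nu)\le\bar\psi\big\}.$$

## 3 Population Game

We first determine which thresholds the leader can create. Define
$$I(\psi):=\frac{c_i\lambda\theta(1-\psi)}{\lambda\theta(1-\psi)+b\psi}.$$
This function decreases strictly from $I(\theta)=c_i(r+b)/(r+2b)$ to $I(1)=0$. Let
$$k_-(\bar\psi):=\min\{z:\ H(z)<c_i,\ \ h_v(z,\bar\psi)<0\},$$
$$k_+(\bar\psi):=\min\{z:\ H(z)\le I(\bar\psi),\ \ h_v(z,\psi)<0\text{ for all }\psi\in(\theta,1)\}.$$
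Under A.1, both sets contain $M$. We have the following (proofs in Appendix A).

**Theorem 1 (Attainable thresholds).** *Assume A.1 and let $\bar\psi\in(\theta,1)$. As $\nu$ ranges over the admissible strategies with $\psi_e(\nu)\le\bar\psi$, the threshold $\bar z(\nu)$ takes exactly the values $k_-(\bar\psi),k_-(\bar\psi)+1,\dots,k_+(\bar\psi)$.*

For an attainable threshold $k$, let $\psi_k$ be the infimum of $\psi_e(\nu)$ over admissible $\nu$ with $\bar z(\nu)=k$.

**Corollary 1.** *Assume A.1, and write $\bar H=H(M-1)$.*

*i) Threshold $M$ is attainable if and only if $\bar H>0$, or $\bar H=0$ and $\bar c_{v_2}<c_{v_2}/\theta$. In that case, $\psi_M=\theta$ if $\bar H\ge I(\theta)$ or if $h_v(M-1,\psi)\ge0$ for some $\psi\in(\theta,1)$. Otherwise,*
$$\psi_M=\frac{\lambda\theta(c_i-\bar H)}{\lambda\theta(c_i-\bar H)+b\bar H}.$$

*ii) Threshold one is attainable if and only if $H(1)<c_i$ and $h_v(1,1)<0$. In that case, $\psi_1=\theta$ if $H(1)<0$. Otherwise,*
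$$\psi_1=\max\Big\{\theta,\ \frac{(M-1)c_{v_2}}{M(c_f(1)-c_{v_1})}\Big\}.$$

#### Summary of the population game

- The thresholds available under a cap form an explicit interval.
- The vaccinated fraction needed for either extreme threshold has a closed form.

## 4 Game among Influencers

We next compare the influencers' responses to different thresholds at the same eradication probability. Define
$$\tau_k:=\inf\{\tau\in\mathbb R:\ E[s_k(\tau-X)]\ge1-\delta\},$$
$$\mu_k:=E[p_k(\tau_k-X)]\quad(k<M),\qquad \mu_M:=P(X\le\tau_M).$$
Thus $\tau_k$ is the normalised incentive required, and $\mu_k$ is the mean fraction of influencers who collect it.

**Lemma 1.** *Assume A.2 or B. For every $k$,*
$$U_k^*=MC_i(\tau_k-1)^+\mu_k,\qquad \tau_k\ge\tau_M,\qquad \mu_k\ge\frac{k(1-\delta)}{M}.$$
*Further, $E[s_k(\tau_k-X)]=1-\delta$ unless $k=M$ and $X$ has an atom at $\tau_M$.*

**Proof:** The payment and the eradication probability are non-decreasing in $g$. Outside the exceptional case, both expectations are continuous at $\tau_k$. This gives the last assertion and the optimizer $g=C_i(\tau_k-1)^+$. In the exceptional case, $\tau_M$ is the left end of the support. The constraint then reads $\tau>\tau_M$, and the formula follows by taking the infimum. The two inequalities follow from $s_k\le s_M$ and from Markov's inequality $s_k\le Mp_k/k$. ∎

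In particular, $U^*>0$ if and only if $\tau_M>1$.

An intermediate threshold needs a smaller incentive than threshold one, but more influencers collect it. The next result quantifies this (proof in Appendix B).

**Theorem 2 (Interpolation).** *Assume B and let $1<k<M$. Then $\tau_M<\tau_k<\tau_1$. Define $\omega\in(0,1)$ by $\tau_k=(1-\omega)\tau_1+\omega\tau_M$. Then*
$$\frac1{\mu_k}<\frac{1-\omega}{\mu_1}+\frac\omega{\mu_M}. \tag{4}$$
*If $\xi$ has a log-concave density, the following stronger inequality holds:*
$$\mu_k>(1-\omega)\mu_1+\omega\mu_M. \tag{5}$$

#### Summary of the game among influencers

- The cost of threshold $k$ is determined by the pair $(\tau_k,\mu_k)$.
- For a log-concave density, every intermediate pair lies strictly above the chord joining the two extreme pairs.

## 5 Leader's Optimization

We begin by comparing all thresholds, regardless of whether the supply can attain them.

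**Theorem 3 (One or all).** *Assume B. For every $M\ge3$ and every $\delta\in(0,1)$,*
$$U^*=\min\{U_1^*,U_M^*\}.$$
*If $U^*>0$, then $U_k^*>U^*$ for all $1<k<M$.*

**Proof:** If $\tau_M\le1$, then $U_M^*=0$ and we are done. Otherwise let $m=\min\{U_1^*,U_M^*\}/(MC_i)>0$. By Lemma 1 and (4),
$$\tau_k-1=(1-\omega)(\tau_1-1)+\omega(\tau_M-1)\ge m\Big(\frac{1-\omega}{\mu_1}+\frac\omega{\mu_M}\Big)>\frac m{\mu_k}.$$
Multiplying by $MC_i\mu_k$ proves both statements. ∎

Assumption B cannot be replaced by A.2. Let $\mathcal R(M,\delta)$ be the supremum of $\min\{U_1^*,U_M^*\}/U^*$ over all $T,c,C_v,C_i$ and all laws satisfying A.2 for which $U^*>0$. We have the following (proof in Appendix C).

**Theorem 4 (Loss without log-concavity).** *For each fixed $\delta\in(0,1)$,*
$$\mathcal R(M,\delta)=(1+o(1))\frac M{\log M}\qquad\text{as }M\to\infty.$$
*The lower bound already holds with $T=3$, by comparison with threshold two.*

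The law used for the lower bound depends on $\delta$. There is therefore no conflict with [1, Theorem 5], where the law is fixed before $\delta$ is made small.

### 5.1 Joint Optimization for Leader

Combining the layers gives our main result.

**Theorem 5.** *Assume A.1. Let $\delta\in(0,1)$ and $\bar\psi\in(\theta,1)$.*

*i) **Exact trade-off:** Under A.2 or B,*
$$V(\bar\psi)=MC_i\min_{k_-(\bar\psi)\le k\le k_+(\bar\psi)}(\tau_k-1)^+\mu_k.$$

*ii) **Least incentive cost:** Assume B and $U^*>0$. Then $V(\bar\psi)=U^*$ if and only if at least one of the following holds:*

- *(a) $U_M^*\le U_1^*$, and either $H(M-1)>I(\bar\psi)$ or $h_v(M-1,\psi)\ge0$ for some $\psi\in(\theta,1)$;*
- *(b) $U_1^*\le U_M^*$, $H(1)<c_i$ and $h_v(1,\bar\psi)<0$.*

**Proof:** Part (i) follows from Theorem 1 and Lemma 1. For part (ii), Theorem 3 shows that only thresholds one and $M$ can cost $U^*$. By Theorem 1, they are available exactly when $k_-(\bar\psi)=1$ and $k_+(\bar\psi)=M$, respectively. Writing out these equalities gives (b) and (a). ∎

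**Remarks:** i) Taking $\bar\psi=\theta+\epsilon$ gives the least cost of an $\epsilon$-vaccine-optimal policy, that is, one with $\psi_e\le\theta+\epsilon$. Theorem 6(i) of [1] constructs one such policy. Section 6 shows that it can be far from the cheapest.

ii) The condition in [1, Theorem 6(ii)] is the attainability condition of Corollary 1(i), except at one boundary point. When $H(M-1)=0$ and $\bar c_{v_2}=c_{v_2}/\theta$, threshold $M$ is not attainable, since every admissible strategy has $\psi_e>\theta$.

iii) If neither (a) nor (b) holds, part (i) requires comparing the attainable thresholds. We do not claim that the minimum is then at an end of their interval.

#### Summary of the leader's optimization

- Under B, one of the two extreme thresholds is cheapest for every $\delta$.
- Under A.2 alone, both extremes can lose a factor asymptotic to $M/\log M$.
- Theorem 5 gives the optimal cost under every cap on the vaccinated fraction.

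## 6 Numerical observations

The following examples evaluate the formulas above.

**When threshold $M$ is cheapest.** Consider perfect information with $C:=C_v+\Gamma>C_i$. As in [1],
$$U_1^*=M(1-\delta^{1/M})\big(C-C_i\delta^{(M-1)/M}\big),\qquad U_M^*=M(C-C_i).$$
The first expression is strictly decreasing in $\delta$. The two agree at $\delta^*=x^M$, where $x\in(0,1)$ solves $Cx+C_ix^{M-1}(1-x)=C_i$. In particular, $\delta^*<(C_i/C)^M$.

By Theorem 3, the unique cheapest threshold is $M$ for $\delta<\delta^*$ and one for $\delta>\delta^*$. For $M=40$, $C=6$ and $C_i=5$, we get $\delta^*\approx6.8\times10^{-4}$.

**Cost of vaccine optimality.** Keep perfect information with $C>C_i$, and let $\chi=b/(r+2b)$. Choose $\bar c_{v_2}=c_i$, and choose $c_{v_2}$ and $c_f$ so that
$$c_{v_2}/\theta<c_f(z)-c_{v_1}\le\chi c_i/2\qquad\text{for }z\ge1.$$
Then $k_-(\bar\psi)=1$ for every cap, so $V(\bar\psi)\le U_1^*\le C\log(1/\delta)$.

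The threshold $k$ constructed in [1, Theorem 6(i)] satisfies $H(k)\le I(\theta)=(1-\chi)c_i$. This forces $k\ge\chi M/2$. By Lemma 1, its cost is at least $(C-C_i)(1-\delta)\chi M/2$. That cost grows linearly in $M$, while the optimum stays bounded.

**Coverage needed for threshold $M$.** Take the following parameters from the last example of [1]:
$$M=40,\quad \lambda=15,\quad r=b=2,\quad c_{v_1}=0.2,\quad c_{v_2}=0.05,\quad \bar c_{v_2}=100,\quad c_i=0.5,\quad c_f(z)=sz.$$
Here $\theta=11/15$ and $H(39)=2.7-39s$, and A.1 requires $s>0.005$. By Corollary 1, threshold $M$ is attainable exactly when $s<9/130$. It needs no extra coverage exactly when $s\le71/1170\approx0.0607$. This accounts for the transition near $0.06$ observed in [1]. At $s=0.065$, we get $\psi_M\approx0.918$.

## Conclusions

For deterministic or log-concave side-effect data, the cheapest threshold is one or $M$ at every level of certainty. For the general data allowed in [1], intermediate thresholds can be much cheaper, and we determined the worst-case factor asymptotically. Together with the interval of attainable thresholds, these results give the leader's optimal cost under any cap on the vaccinated fraction. It remains open whether an increasing hazard rate can replace log-concavity in Theorem 3.

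## Appendix A Proofs for the population game

**Proof of Theorem 1:** Equation (1) reads $\nu_e=b/(1-\psi)-\nu_b/\psi$. The right side is strictly increasing in $\psi$ and equals $b\rho-\nu_b/\theta$ at $\psi=\theta$. Hence admissibility is equivalent to $\psi_e>\theta$. Also, $\nu_e\ge0$ is equivalent to $\nu_b\le b\psi_e/(1-\psi_e)$.

Put $\iota=c_i\lambda\theta/(\lambda\theta+\nu_b)$. The strategies under consideration correspond bijectively to the connected set
$$\mathcal D=\{(\psi,\iota):\ \theta<\psi\le\bar\psi,\ \ I(\psi)\le\iota<c_i\}.$$
By (2), $\bar z\le z$ exactly when $H(z)\le\iota$ and $h_v(z,\psi)<0$. Both $I$ and $h_v(z,\cdot)$ are non-increasing. So these inequalities hold at some point of $\mathcal D$ exactly when $z\ge k_-$, and at every point exactly when $z\ge k_+$. Thus $k_-$ and $k_+$ are the least and greatest values of $\bar z$.

Now let $k_-<k<k_+$. The function $\Phi_z=\max\{H(z)-\iota,\ h_v(z,\psi)\}$ is continuous on $\mathcal D$ and strictly decreasing in $z$. Where $\bar z=k_-$, we have $\Phi_k<\Phi_{k-1}\le0$. Where $\bar z=k_+$, we have $0\le\Phi_k<\Phi_{k-1}$. Hence $\Phi_k+\Phi_{k-1}$ vanishes somewhere in $\mathcal D$. There $\Phi_k<0<\Phi_{k-1}$, so $\bar z=k$. ∎

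**Proof of Corollary 1:** We have $k_+(\bar\psi)=M$ exactly when $\bar H>I(\bar\psi)$ or $h_v(M-1,\psi)\ge0$ for some $\psi\in(\theta,1)$. The first alternative holds for some cap exactly when $\bar H>0$. The second does not depend on the cap and requires $\bar H\ge0$. When $\bar H=0$, it is equivalent to $\bar c_{v_2}<c_{v_2}/\theta$. Solving $I(\psi)=\bar H$ gives the formula in (i).

Similarly, $k_-(\bar\psi)=1$ exactly when $H(1)<c_i$ and
$$h_v(1,\bar\psi)=\min\Big\{H(1),\ c_{v_1}-c_f(1)+\frac{(M-1)c_{v_2}}{M\bar\psi}\Big\}<0.$$
Solving for $\bar\psi$ gives (ii). ∎

## Appendix B Proofs for the influencers' game

**Notations:** Fix $1<k<M$, and put
$$n=M-1,\qquad A=\frac nM,\qquad \kappa=\frac{k-1}n,\qquad a=1-p_1.$$
Thus $a(w)=(1-w)^{1/n}$ on $[0,1]$, with $a=1$ to the left and $a=0$ to the right. For all real $w$,
$$1-s_1(w)=a(w)^M,\qquad s_1(w)-p_1(w)=a(w)w^+,\qquad J(w):=\int_0^{w^+}a=A\,s_1(w). \tag{6}$$

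We use the identity $\frac{d}{dp}P(\mathrm{Bin}(N,p)\ge k)=N\,P(\mathrm{Bin}(N-1,p)=k-1)$. Applying it with $N=M$ and $N=n$, and using (3), gives
$$s_k'(y)=\frac{M}{M-k}\,(1-p_k(y))=\frac{1-p_k(y)}{A(1-\kappa)}\qquad(y>0). \tag{7}$$

For $y\in[0,1]$, define $\zeta(y)\in[0,1]$ by $s_1(\zeta(y))=s_k(y)$, and let $G(y)=\zeta(y)-y$. For $y\in(0,1)$, abbreviate
$$p=p_k(y),\quad q=1-p,\quad u=s_k(y),\quad \hat p=p_1(\zeta(y)),$$
$$\beta=P(\mathrm{Bin}(n,p)=k-1),\qquad \eta=\eta(y)=\frac{p-\hat p}{1-\hat p}.$$
Note that $q=(1-\eta)\,a(\zeta)$ and $u=y+p\beta$.

**Lemma 2.** *i) The function $\eta$ increases strictly from $0$ to $1$. The function $G$ is strictly concave, vanishes at $0$ and $1$, and is maximal at the point $y^*$ where $\eta=\kappa$.*

*ii) $G\le\eta\beta$ on $(0,1)$.*

*iii) $2G<J(\eta)$ on $(0,y^*]$.*

**Proof:** Since $a(\zeta)^M=1-u$,
$$(1-\eta)^{-M}=\frac{1-u}{q^M}=\sum_{j<k}\binom Mj\Big(\frac pq\Big)^j.$$
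This increases strictly from $1$ to $\infty$. Differentiating $s_1(\zeta)=s_k(y)$ gives $\zeta'=(1-\eta)/(1-\kappa)$. Hence $G'=(\kappa-\eta)/(1-\kappa)$, which proves (i).

Let $F=1-y=P(\mathrm{Bin}(n,p)\le k-1)$ and $F_-=F-\beta$. Conditioning on one trial gives $1-u=qF+pF_-$. Therefore
$$1-\zeta=\frac{1-u}{1-\hat p}=(1-\eta)F+\Big(\eta+\frac{\hat p}{1-\hat p}\Big)F_-.$$
As $G=F-(1-\zeta)$, we obtain
$$\frac G\eta=\beta-F_-\frac{\hat p}{p-\hat p}. \tag{8}$$
This proves (ii).

For (iii), let $\beta_j=\max_pP(\mathrm{Bin}(n,p)=j)$ for $1\le j\le n-1$. The ratio
$$\frac{\beta_{j+1}}{\beta_j}=\frac{(1+1/j)^j}{(1+1/(n-j-1))^{n-j-1}}$$
increases with $j$. Hence $\beta\le\beta_1=\beta_{n-1}=(1-1/n)^{n-1}$, a bound that decreases with $n$.

Two cases need the second term of (8). We use $\hat p\ge u/M$, which follows from $u=1-(1-\hat p)^M$.

*Case $n=k=3$.* Here $\beta=3p^2q$, which is at most $27/64$ outside $[1/2,3/4]$. On that interval, $F_-=q^2(1+2p)\ge5/32$ and $\hat p/(p-\hat p)\ge u/(4p)=p^2-\frac34p^3\ge5/32$. So there $G/\eta\le4/9-25/1024<27/64$.

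*Case $n=k=2$.* Here $\beta=2pq$ and $F_-=q^2$. If $p\le1/3$, then $\beta\le4/9$ and $\eta\le p\le1/3$. If $p>1/3$, then $\hat p/p\ge(3p-2p^2)/3\ge7/27$. So $G/\eta\le2pq-\frac7{20}q^2\le20/47$.

On $(0,y^*]$ we have $\eta\le\kappa\le1-1/n$. The ratio $J(\eta)/\eta=A\big(1-(1-\eta)^{M/n}\big)/\eta$ is decreasing, since it is the mean of $a$ over $[0,\eta]$. Evaluating it at the upper bound for $\eta$ gives the following table.

| Case | $G/\eta$ at most | $\eta$ at most | $J(\eta)/\eta$ exceeds |
|---|---|---|---|
| $n\ge5$ | $(4/5)^4<0.410$ | $1$ | $0.83$ |
| $n=4$ | $27/64<0.422$ | $3/4$ | $0.87$ |
| $n=3,\ k=2$ | $4/9<0.445$ | $1/3$ | $0.93$ |
| $n=3,\ k=3$ | $27/64<0.422$ | $2/3$ | $0.86$ |
| $n=2,\ p\le1/3$ | $4/9<0.445$ | $1/3$ | $0.91$ |
| $n=2,\ p>1/3$ | $20/47<0.426$ | $1/2$ | $0.86$ |

In each row, the last entry is more than twice the bound on $G/\eta$. ∎

The next lemma is a form of the single-crossing property in [9]. We include its proof.

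**Lemma 3.** *Let $Y$ have a log-concave density. Let $h$ be Lipschitz and compactly supported, non-negative to the left of some point and non-positive to its right. If $E[h(Y)]=0$, then $E[h'(Y)]\le0$.*

**Proof:** Let $f$ be the density. If $E[h^+(Y)]=E[h^-(Y)]=0$, then $h$ vanishes on the support of $f$ and the claim is clear.

Otherwise, log-concavity gives $f(x-\epsilon)f(x')\le f(x)f(x'-\epsilon)$ for $x\le x'$ and $\epsilon>0$. Multiplying by $h^+(x)h^-(x')$ and integrating,
$$E[h^+(Y+\epsilon)]\,E[h^-(Y)]\le E[h^+(Y)]\,E[h^-(Y+\epsilon)].$$
Thus $E[h(Y+\epsilon)-h(Y)]\le0$. Divide by $\epsilon$ and let $\epsilon\downarrow0$, using dominated convergence. ∎

**Lemma 4.** *Let $W$ have a log-concave density, and let $d>0$ satisfy $P(W>d)=E[s_1(W)]$. Then*
$$E[a(W)W^+]\le2E[a(W)\min\{W^+,d\}].$$

**Proof:** For $d\ge1/2$ the inequality holds pointwise, since $a$ vanishes beyond $1$. So let $d<1/2$, and let $f$ be the density. The hypothesis says that
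$$L:=\int_d^1(1-w)af=\int_0^ds_1f.$$
Put $R=\int_d^1(w-d)af$ and $Q=\int_0^1\min\{w,d\}af$. We must show $R\le Q$. If $L=0$ then $R=0$, so assume $L>0$.

On $[0,d]$ we have $As_1(w)\le w$ and $a(w)\ge1-d$. Also $R+L=(1-d)\int_d^1af$. Hence
$$Q\ge A(1-d)L+\frac d{1-d}(R+L). \tag{9}$$

For $0<\gamma\le1/A$, let $f_\gamma(w)=(1-w)^{\gamma-1-1/n}$. We claim that
$$\int_0^df_\gamma\le\frac1{\gamma+1}\quad\Longrightarrow\quad\gamma R\le L. \tag{10}$$

The function $f_\gamma$ is log-convex, so $\varphi=f/f_\gamma$ is log-concave on $(0,1)$. Define $\ell>0$ by $L=\ell\int_d^1(1-w)^\gamma dw$. Since $s_1=1-(1-w)a$, the premise of (10) is equivalent to $\int_0^ds_1f_\gamma\le\int_d^1(1-w)^\gamma dw$. If $\varphi<\ell$ throughout $(0,d)$, we would get $L<\ell\int_0^ds_1f_\gamma\le L$. So the interval $\{\varphi\ge\ell\}$ meets $(0,d)$.

On $(d,1)$, the function $(\varphi-\ell)(1-w)^\gamma$ can therefore change sign only from positive to negative. Its integral is zero. Its integral against the increasing function $(w-d)/(1-w)$ is thus non-positive. This gives
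$$R\le\ell\int_d^1(w-d)(1-w)^{\gamma-1}dw=\frac L\gamma,$$
and proves (10).

If $d\le2/5$, take $\gamma=1/A$. Then $f_\gamma=1$ and $1/(\gamma+1)=n/(2n+1)\ge2/5$. So $R\le AL$, and (9) gives $Q\ge(1-d)R+dR=R$.

If $2/5<d<1/2$, take $\gamma=1/3$. Then
$$\int_0^df_\gamma\le\int_0^{1/2}(1-w)^{-7/6}dw=6(2^{1/6}-1)<\frac34.$$
So $L\ge R/3$. Since $A\ge2/3$, (9) gives $Q\ge\frac13\cdot\frac R3+\frac23\cdot\frac{4R}3=R$. ∎

**Proof of Theorem 2:** First consider perfect information. Let $y\in(0,1)$ solve $s_k(y)=1-\delta$. Then
$$(\tau_M,\tau_k,\tau_1)=(X,\ X+y,\ X+\zeta),\qquad(\mu_M,\mu_k,\mu_1)=(1,\ p,\ \hat p).$$
The ordering follows from $G(y)>0$, and $\omega=G/\zeta$. Inequality (4) reads $q/p<(1-\omega)(1-\hat p)/\hat p$, which rearranges to $\omega<\eta/p$.

By Lemma 2(ii) and $p\beta=u-y$, we have $\omega\le(\eta/p)(u-y)/\zeta$. By (6) and (7), $Au<\zeta$ and $u/M\le y$. Adding these gives $u-y<\zeta$, which proves (4).

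Now let $X$ have a log-concave density. It suffices to prove (5), since (4) then follows from the convexity of $1/x$.

Put $Y=\tau_k-X$. Its support is an interval and $0<E[s_k(Y)]<1$, so $P(0<Y<1)>0$. We have $s_1<s_k<s_M$ on $(0,1)$, with equality elsewhere. Hence $E[s_1(Y)]<1-\delta<E[s_M(Y)]$, and continuity gives $\tau_M<\tau_k<\tau_1$. Set
$$\Delta=\tau_1-\tau_k,\qquad d=\tau_1-\tau_M,\qquad W=Y+\Delta,\qquad\alpha=a(W).$$
Then $\omega=\Delta/d$ and $E[\alpha]=1-\mu_1$. Also $E[s_1(W)]=P(W>d)=\mu_M=1-\delta$. By (6),
$$\mu_M-\mu_1=E[\alpha W^+]>0, \tag{11}$$
where positivity holds because $P(0<W<1)>0$, by the argument used for $Y$.

*Step 1: replacing $G$ by a monotone function.* For $m\in[0,y^*]$, let $G_m(y)=G(\min\{y^+,m\})$. The expectation $E[s_1(Y+G_m(Y))]$ is continuous in $m$. It is below $1-\delta$ at $m=0$. At $m=y^*$ it is at least $E[s_k(Y)]=1-\delta$. Fix $m\in(0,y^*]$ at which it equals $1-\delta$, and put
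$$Z=Y+G_m(Y),\qquad\tilde\alpha=a(Z).$$

The function $h(y)=s_k(y)-s_1(y+G_m(y))$ vanishes outside $(m,1)$. On $(m,1)$ it has the sign of $G(y)-G(m)$. By the concavity of $G$, Lemma 3 applies. Using (6) and (7), it gives
$$E[1-p_k(Y);\ Y>m]\le(1-\kappa)\,E[\tilde\alpha;\ Y>m].$$

Let $\tilde\eta$ equal $0$ on $\{Y\le0\}$, $\eta(Y)$ on $\{0<Y\le m\}$, and $\kappa$ on $\{Y>m\}$. On $\{Y\le m\}$ we have $1-p_k(Y)=(1-\tilde\eta)\tilde\alpha$. Therefore
$$1-\mu_k\le E[(1-\tilde\eta)\tilde\alpha]. \tag{12}$$
By Lemma 2(iii) and $\eta(m)\le\kappa$,
$$J(\tilde\eta)\ge2G_m(Y),\quad\text{strictly on }\{Y>0\}. \tag{13}$$

*Step 2: a lower bound on $\mu_k-\mu_1$.* We have $G(m)\ge\Delta$. Otherwise, the minimality of $\tau_1$ would give $E[s_1(Z)]\le E[s_1(Y+G(m))]<1-\delta$.

Choose $y_0\in(0,m]$ with $G(y_0)=\Delta$, and let $\alpha_0=a(\zeta(y_0))>0$. Since $G_m$ is non-decreasing,
$$\tilde\alpha\ge\alpha\ge\alpha_0\ \text{ on }\{Y\le y_0\},\qquad\tilde\alpha\le\alpha\le\alpha_0\ \text{ on }\{Y\ge y_0\}. \tag{14}$$
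When $\alpha>0$, Young's inequality gives
$$(1-\tilde\eta)\frac{\tilde\alpha}\alpha\le A(1-\tilde\eta)^{M/n}+\frac1M\Big(\frac{\tilde\alpha}\alpha\Big)^M.$$
Multiplying by $\alpha$, and then using (14),
$$(1-\tilde\eta)\tilde\alpha\le\alpha\big(1-J(\tilde\eta)\big)+\frac{\tilde\alpha^M-\alpha^M}{M\alpha^n}\le\alpha\big(1-J(\tilde\eta)\big)+\frac{\tilde\alpha^M-\alpha^M}{M\alpha_0^n}.$$
The outer inequality also holds when $\alpha=0$, since then $\tilde\alpha=0$. Now $E[\tilde\alpha^M]=E[\alpha^M]=\delta$. Taking expectations and using (12),
$$\mu_k-\mu_1\ge E[\alpha J(\tilde\eta)]. \tag{15}$$

*Step 3: comparison with $\Delta$.* Since $a$ is non-increasing, $J(Z)-J(W)\le\alpha(Z^+-W^+)$. The left side has mean zero, by (6) and the choice of $m$. Moreover,
$$Z^+-W^+=G_m(Y)-\min\{W^+,\Delta\}.$$
Using $\Delta=\omega d$, Lemma 4 and (11), we obtain
$$E[\alpha G_m(Y)]\ge E[\alpha\min\{W^+,\Delta\}]\ge\omega E[\alpha\min\{W^+,d\}]\ge\frac\omega2(\mu_M-\mu_1)>0.$$
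In particular, $P(\alpha>0,\ Y>0)>0$. So (13) and (15) give
$$\mu_k-\mu_1>2E[\alpha G_m(Y)]\ge\omega(\mu_M-\mu_1),$$
which is (5). ∎

## Appendix C Proofs for the leader's game

**Proof of Theorem 4:** Write $\Lambda=\log M$. All error terms below depend only on $M$ and the fixed $\delta$, and $M$ is large.

*Upper bound.* Assume A.2 and $\tau_M>1$. Fix $1<k<M$, and put $Y=\tau_k-X$ and $\epsilon=\Lambda^2/M$.

If $\mu_k\ge\Lambda/M$, Lemma 1 gives $U_M^*/U_k^*\le1/\mu_k\le M/\Lambda$. Otherwise, Lemma 1 gives $k\le\Lambda/(1-\delta)$, so $\kappa\le k/M\le\epsilon$. By Lemma 2, $\max G\le\kappa$. Hence $s_1(y+\epsilon)\ge s_k(y)$ for all $y$, and $\tau_1\le\tau_k+\epsilon$. We distinguish two cases.

*Case 1: $\tau_k-1\ge\epsilon\Lambda$.* Then $(\tau_1-1)/(\tau_k-1)\le1+1/\Lambda$. Since $p_k\ge p_1$,
$$\mu_1\le P(Y>1-2\epsilon)+p_1(1-\epsilon)\le\frac{\mu_k}{1-(2\epsilon)^{1/n}}+\frac\Lambda n.$$
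Here $1-(2\epsilon)^{1/n}=(1-o(1))\Lambda/M$, and $\mu_k\ge(1-\delta)/n$ by Lemma 1. Thus $U_1^*/U_k^*\le(1+o(1))M/\Lambda$.

*Case 2: $\tau_k-1<\epsilon\Lambda$.* Then $v:=\tau_k-\tau_M<\epsilon\Lambda$, and (7) gives $s_k(v)\le2\epsilon\Lambda$. Therefore
$$1-\delta=E[s_k(Y)]\le2\epsilon\Lambda+E[s_k(Y);\ Y>v]. \tag{16}$$
This implies $P(X<\tau_M)=P(Y>v)>0$. So $\tau_M$ is not the left end of the support, and it carries no atom. Consequently $P(Y>v)=\mu_M=1-\delta$.

Since $1-s_k\ge(1-p_k)^M$, Jensen's inequality and (16) give
$$\big(1-E[p_k(Y)\mid Y>v]\big)^M\le\frac{2\epsilon\Lambda}{1-\delta}.$$
Hence $\mu_k/\mu_M\ge E[p_k(Y)\mid Y>v]\ge(1-o(1))\Lambda/M$. Thus $U_M^*/U_k^*\le(1+o(1))M/\Lambda$.

*Lower bound.* Let $y_1=(1-\delta)/2$ and $\pi=\delta/(1-s_1(y_1))$. Then $\pi\ge\delta$ and $\pi\to2\delta/(1+\delta)<1$. Let $B$ be Bernoulli with mean $\pi$, and first consider
$$X_0=M+(1-y_1)B.$$
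With threshold one, the failure probability under $X_0$ equals $\delta$ at $\tau=M+1$. It exceeds $\delta$ for smaller $\tau$.

By the Poisson limit, $Mp_j(y_1)\to\gamma_j$ for $j=1,2$, where
$$e^{-\gamma_1}=(1+\gamma_2)e^{-\gamma_2}=1-y_1.$$
The identity $s_j(y)=y+p_j(y)P(\mathrm{Bin}(n,p_j(y))=j-1)$ then yields
$$M\big(s_2(y_1)-s_1(y_1)\big)\to\gamma_2^2e^{-\gamma_2}-\gamma_1e^{-\gamma_1}=(1-y_1)\Big(\log(1+\gamma_2)-\frac{\gamma_2}{1+\gamma_2}\Big)>0.$$

By (7), $s_2$ is $2$-Lipschitz for $M\ge4$. So for a small constant $c_0>0$, depending only on $\delta$, the failure probability of threshold two at $\tau=M+1-c_0/M$ is at most
$$\delta-\pi\big(s_2(y_1)-s_1(y_1)\big)+\frac{2c_0}M<\delta. \tag{17}$$

We now perturb $X_0$ to satisfy A.2. Let $\mathcal E$ be an independent standard exponential variable, and let $\sigma\in(0,1)$. Take $T=3$, $c=0$ and
$$\xi=3C_i\big((1-y_1)B+\sigma\mathcal E\big).$$
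Choose $C_v>0$ so that $X=X_0+\sigma\mathcal E$. Since $X\ge X_0$, we have $\tau_1\ge M+1$ and $\tau_M\ge M$. In particular, $U^*>0$.

For each $M$, take $\sigma$ sufficiently small. The strict inequality (17) then gives $\tau_2\le M+1-c_0/M$. Also,
$$\mu_1\ge E[p_1(M+1-X)]\ge1-\pi,$$
because the middle term tends to $1-\pi+\pi p_1(y_1)$ as $\sigma\downarrow0$. Further, $\mu_M=1-\delta\ge1-\pi$, and
$$\mu_2\le(1-\pi)\,p_2(1-c_0/M)+\pi\,p_2(y_1).$$

The last term is $O(1/M)$. For any fixed $\epsilon'>0$ and $p=(1+\epsilon')\Lambda/M$,
$$P(\mathrm{Bin}(n,p)\le1)\le(1+np)e^{-(n-1)p}=o(1/M).$$
So $p_2(1-c_0/M)\le(1+o(1))\Lambda/M$. By Lemma 1,
$$\frac{\min\{U_1^*,U_M^*\}}{U_2^*}\ge\frac{M-1}M\cdot\frac{1-\pi}{\mu_2}\ge(1-o(1))\frac M{\log M}.\qquad∎$$

## References

[1] V. Singh and V. Kavitha. Stochastic vaccination game among influencers, leader and public. arXiv:2304.02380 (2023).

[2] C. T. Bauch and D. J. D. Earn. Vaccination and the theory of games. *Proc. Natl. Acad. Sci. USA* 101 (2004), 13391–13394.

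[3] V. Singh, K. Agarwal, Shubham and V. Kavitha. Evolutionary vaccination games with premature vaccines to combat ongoing deadly pandemic. *VALUETOOLS* (2021).

[4] R. Vyas, K. Agarwal, K. Avrachenkov and V. Kavitha. Games with rational and herding players. arXiv:2602.02291 (2026).

[5] H. Liu and G. Dayanikli. Epidemic control using Stackelberg mean field game with budget constraint. arXiv:2609.19641 (2026).

[6] J.-F. Delmas, D. Dronnier and P.-A. Zitt. Targeted vaccination strategies for an infinite-dimensional SIS model. arXiv:2103.10330 (2021).

[7] T. R. Palfrey and H. Rosenthal. Participation and the provision of discrete public goods: a strategic analysis. *J. Public Econ.* 24 (1984), 171–193.

[8] A. Diekmann. Volunteer's dilemma. *J. Conflict Resolution* 29 (1985), 605–610.

[9] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press (1968).

[10] T. Lewis and J. W. Thompson. Dispersive distributions, and the connection between dispersivity and strong unimodality. *J. Appl. Probab.* 18 (1981), 76–90.

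[11] C. A. J. Klaassen. Strong unimodality. *Adv. Appl. Probab.* 17 (1985), 905–907.

[12] A. Saumard and J. A. Wellner. Log-concavity and strong log-concavity: a review. *Statistics Surveys* 8 (2014), 45–114.
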